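# TwinProx: Optimal Oracle Complexity and a Phase Transition in Pessimistic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

Pessimistic bilevel optimization (PBO) is commonly relaxed by letting the follower choose any $\xi$-optimal response. The AdaProx method of Guan, Sow, Lin and Liang finds an $\epsilon$-KKT point of this relaxation with $\tilde O(\epsilon^{-2})$ gradient and Hessian evaluations, provided that $\xi$ is fixed and the multipliers of its subproblems stay bounded. We remove the multiplier assumption, strengthen the output guarantee, and determine the optimal complexity exponent jointly in $\epsilon$ and $\xi$. For $\xi=\epsilon^a$, the exponent of $1/\epsilon$ is $(9-3a)/7$ when $0\le a<1/2$, and $(3+a)/4$ when $1/2<a\le1$. It therefore jumps from $15/14$ to $7/8$ at $\xi\approx\sqrt\epsilon$. The upper bounds are deterministic, and the lower bounds hold for all randomized algorithms. We prove the corresponding result for oracles of every order $p\ge2$. For a fixed relaxation, the inner objective only needs to be convex.

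## 1. Introduction

In a bilevel problem, a leader chooses $x$ and a follower responds by minimizing $g(x,\cdot)$. A leader who guards against the worst response solves

$$\text{(PBO problem)}\qquad \min_{x\in\mathcal X}\max_{y\in\mathcal S(x)}f(x,y),\qquad \mathcal S(x)=\arg\min_{y\in\mathbb R^m}g(x,y).$$

Guan et al. [1] enlarge $\mathcal S(x)$ using a tolerance $\xi$ and a regularization weight $\alpha$, and replace the maximization by its KKT system. Their main result [1, Theorems 3 and 6] reaches an $\epsilon$-KKT point in expectation after $O(1/\epsilon)$ subproblems. Each subproblem must be solved to accuracy $O(\epsilon^2)$, so their faster solver makes $\tilde O(\epsilon^{-2})$ oracle calls in total.

Three issues remain. (a) The theorem assumes bounded multipliers along the trajectory. (b) A KKT point of the reformulation need not be stationary for the pessimistic objective. (c) The relaxation approximates PBO only as $\xi\to0$, and the cost of decreasing $\xi$ is unknown. This paper addresses all three.

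### 1.1. Main Contributions

**Algorithmic design.** We give a two-scale proximal method, TwinProx. Its output is an $\epsilon$-KKT point with an explicit unit multiplier, and it is also nearly stationary for the relaxed pessimistic objective. No constraint qualification is assumed.

**Convergence rate analysis.** Table 1 gives the rates with gradients and Hessians, which is the oracle used in [1]. The last two rows hold uniformly in $\alpha\le\xi$ under the curvature condition of [1].

| Method | Regime | Oracle calls | Lower bound |
|---|---|---|---|
| AdaProx [1] | fixed $\alpha,\xi$; bounded multipliers | $\tilde O(\epsilon^{-2})$ | none given |
| TwinProx | fixed $\alpha,\xi$; any convex $g$ | $\tilde O(\epsilon^{-9/7})$ | matches up to logarithms |
| TwinProx | $\xi\ge\epsilon^a$ with $a<1/2$ | $\tilde O(\xi^{3/7}\epsilon^{-9/7})$ | matches up to logarithms |
| TwinProx | $\epsilon\le\xi\ll\sqrt\epsilon$ | $\tilde O(\xi^{-1/4}\epsilon^{-3/4})$ | matches up to $\epsilon^{o(1)}$ |

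Table 1: Total second-order oracle complexity.

**Lower bounds.** We build hard instances on a tree, in which a small response set is reused many times. They show that the jump between the last two rows is a property of the problem.

### 1.2. Related Works

**Pessimistic Bilevel Optimization:** Cao et al. [2, 3] give single-loop first-order methods, with rates for smoothed problems and asymptotic guarantees for PBO. Chen, Li and So [4] prove weak convexity of the pessimistic objective under an error bound. They do so by moving points between response sets, an idea that our Proposition 1 shares. Yang, Jiang and Yue [5] bound the outer iterations of a randomized penalty method.

**Nonconvex-Concave Minimax Optimization:** If $g$ does not depend on $x$, relaxed PBO is a minimax problem over a fixed set. In our units, where $\epsilon$ bounds a squared gradient norm, the first-order complexity of such problems is $\Theta(\epsilon^{-3/2})$ [6, 7]. The closest work is by Guo and Xu [8], who obtain the optimal second-order rate $\epsilon^{-9/7}$ together with a randomized lower bound. The exponent $9/7$ for a fixed maximization domain is thus theirs. We go beyond it with moving response sets, all orders $p\ge2$, and the sharp dependence on $\xi$, including the transition and the rates below $1/\epsilon$.

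**Constrained and Higher-Order Optimization:** Boob, Deng and Lan [9] need $O(1/\epsilon)$ evaluations under the Mangasarian–Fromovitz qualification, which fails at every feasible point of eq. (1) below. Our subproblem solver adapts Monteiro–Svaiter acceleration [10], the fixed schedule of Kovalev and Gasnikov [11], the projection step of Solodov and Svaiter [12], and multiplier bisection as in [13]. Our lower bounds use the robust zero-chain and soft projection techniques of [14], convex chains in the style of [15], and the insertion of dual chains into a primal chain from [16].

## 2. Problem Formulation

Let $\mathcal X$ be closed and convex with nonempty interior. Let $0\le\alpha\le1$ and $0<\epsilon\le\xi\le1$. Put $g_\alpha=g+\frac\alpha2\|y\|^2$, with minimizer $y^*(x)$ and minimum $g^*_\alpha(x)$. The relaxation in [1] minimizes

$$\Phi(x)=\max\{f(x,y):c(x,y)\le0\},\qquad c(x,y)=g(x,y)-g_\alpha^*(x)-\xi .$$

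Fix an integer $p\ge2$. One oracle call returns the values and all derivatives up to order $p$ of $f$ and $g$ at a point of $\mathcal X\times\mathbb R^m$. We count oracle calls only. Norms are Euclidean or operator norms.

**Assumption 1.** For $x\in\mathcal X$, $f(x,\cdot)$ is concave and $g(x,\cdot)$ is convex. The derivatives of $f$ and $g$ of orders $1,\dots,p$ are $L$-Lipschitz on $\mathcal X\times\mathbb R^m$.

**Assumption 2.** If $x\in\mathcal X$ and $c(x,y)\le0$, then $\|y\|$, $|f(x,y)|$ and $\|\nabla f(x,y)\|$ are at most $L$.

The next assumption is needed only for bounds that are uniform in $\xi$.

**Assumption 3.** Each $g(x,\cdot)$ is $\kappa$-strongly convex, and $\alpha\le\xi$.

For $p=2$, the smoothness and boundedness hypotheses of [1] imply Assumptions 1 and 2. That paper also requires $\nabla^2_{yy}g\succ\kappa I$ outside $\mathcal S(x)$, which forces strong convexity. Indeed, if the bounded convex set $\mathcal S(x)$ had an interior point, the Hessian would vanish on its boundary, contradicting continuity. So its complement is dense, and $\nabla^2_{yy}g\succeq\kappa I$ everywhere.

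### 2.1. Single-level Reformulation

Let $z=(x,y,w)\in\mathcal Z=\mathcal X\times\mathbb R^m\times\mathbb R_+$ and $F(z)=f(x,y)-wc(x,y)$. The reformulation in [1] is

$$\min_{z\in\mathcal Z}f(x,y)\quad\text{s.t.}\quad h(z):=(c,\,-\nabla_yF,\,\nabla_yF,\,wc,\,-wc)\le0. \tag{1}$$

We omit its bounds on $y$ and $w$, which do not change the feasible set. Write $\mathcal N$ for normal cones.

**Definition 1.** Following [1], $\hat z$ is an *$\epsilon$-KKT point* if some $z\in\mathcal Z$ and $\lambda\ge0$ satisfy

$$\|z-\hat z\|^2\le\epsilon,\quad h(z)\le\epsilon,\quad \sum_i|\lambda_ih_i(z)|\le\epsilon,\quad \mathrm{dist}\big(\nabla f+\nabla h^\top\lambda,-\mathcal N_{\mathcal Z}(z)\big)^2\le\epsilon .$$

It is *certified* if, in addition, $\|\nabla_yF(z)\|\le\epsilon$ and $\lambda$ is the last unit vector, so that the Lagrangian is $F$.

**Definition 2.** A point $\hat x$ is *$\epsilon$-stationary* if, at some $x\in\mathcal X$ with $\|x-\hat x\|^2\le\epsilon$, the sum of $\Phi$ and the indicator of $\mathcal X$ has a Fréchet subgradient of squared norm at most $\epsilon$.

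Uncertified KKT points can be spurious. Take $\mathcal X=[-1,1]$, $f=2x+xy$, $g=y^2/2$ and $\xi=1/2$. The origin is an exact KKT point, with multiplier 2 on $-\nabla_yF=wy-x$. However, $\Phi(x)=2x+|x|$ has slope at least 1 on both sides of it.

## 3. Two-Scale Proximal Method

Set $D=\sqrt\xi$, $r=\eta_1\sqrt\epsilon$ and $\tau=r^6$. The constants $\eta_0$ (used below) and $\eta_1$ are chosen sufficiently small, in that order.

At a center $x$, gradient descent finds $\bar y$ with $\|\bar y-y^*(x)\|\le\tau$ in $O(\log(1/r))$ calls. Evaluate $P=-(\nabla^2_{yy}g_\alpha)^{-1}\nabla^2_{yx}g$ at $(x,\bar y)$, and put $\bar y(u)=\bar y+Pu$. Define

$$\tilde f(u,v)=f(x+u,\bar y(u)+v),\qquad \tilde c(u,v)=g(x+u,\bar y(u)+v)-g_\alpha(x+u,\bar y(u))-\xi,$$

$$K_w(u,v)=\tilde f(u,v)-w\tilde c(u,v)+\rho\|u\|^2 .$$

Here $u\in U=(\mathcal X-x)\cap B(0,r)$, $v$ lies in a ball $V$ of radius $O(D)$, and $0\le w\le W=O(1/D)$. Appendix A fixes $V$, $W$ and the constant $\rho$.

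**Definition 3.** A triple $(u,v,w)\in U\times V\times[0,W]$ is a *$\delta$-solution* if

$$\max_VK_w(u,\cdot)-\min_UK_w(\cdot,v)\le\delta,\qquad \tilde c(u,v)\le0,$$

and either $w=0$ or $\tilde c(u,v)\ge-\tau$.

---

**Algorithm 1** TwinProx

1. **Input:** $x\in\mathcal X$ and accuracy $\epsilon$.
2. **Long steps** (only under Assumption 3 with $D\le\eta_0r^{1/p}$). Obtain a radius $R$ and a model $\Phi'$ from Proposition 3. Let $x^+$ minimize $\Phi'$ on $\mathcal X\cap B(x,R)$. If $\Phi'(x)-\Phi'(x^+)\ge3rR/20$, set $x\leftarrow x^+$ and repeat this line.
3. **Short steps.** Compute an $r^2$-solution at $x$. If $\|u\|\ge r/4$, set $x\leftarrow x+u$ and repeat this line.
4. Compute an $r^5$-solution $(u,v,w)$ at $x$. Let $u^+=\Pi_U\big(u-\nabla_uK_w(u,v)/(3\rho)\big)$.
5. **Output:** $(x+u^+,\ \bar y(u^+)+v,\ w)$.

---

**Challenges and designs:** The multiplier can have order $1/D$, so the Lagrangian is badly conditioned when $\xi$ is small. The affine shift $\bar y(u)$ cancels this effect in the leader's variable. Short steps then gain order $\epsilon$ each. Long steps gain more, and when they fail they confine the remaining short steps to one ball.

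## 4. Theoretical Results

We work under Assumptions 1 and 2 in one of two settings. In the *fixed setting*, $\alpha,\xi>0$ and constants depend on $p,L,\alpha,\xi$. In the *uniform setting*, Assumption 3 holds and constants depend only on $p,L,\kappa$. Constants never depend on the dimensions, and $\tilde O$ hides powers of $\log(2/\epsilon)$. Define

$$\mathsf T(\delta)=1+\Big(\frac{\xi^{(p+1)/2}}{\delta}\Big)^{\frac2{3p+1}},\qquad N_{\rm hi}=\frac{\mathsf T(\epsilon)}\epsilon,\qquad N_{\rm lo}=\min\Big\{\xi^{-\frac1{2p}}\epsilon^{-\frac{p+1}{2p}},\ \epsilon^{-\frac p{2p-2}}\Big\}.$$

### 4.1. Connection to the Pessimistic Objective

Although $K_w$ freezes the multiplier, its solutions approximate proximal points of $\Phi$.

**Proposition 1.** *Let $\Psi(u)=\Phi(x+u)+\rho\|u\|^2$. Every $r^2$-solution $(u,v,w)$ satisfies*

$$\Psi(u')\ge\Psi(u)+\frac\rho4\Big(\|u'-u\|^2-\frac{r^2}{16}\Big)\qquad\text{for all }u'\in U.$$

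### 4.2. Convergence of Solvers for Subproblems

**Proposition 2.** *For $r^5\le\delta\le\xi$, a $\delta$-solution can be computed with $\tilde O(\mathsf T(\delta))$ calls. The same holds with $U$ replaced by $\{0\}$.*

**Proposition 3.** *In the uniform setting, let $D\le\eta_0r^{1/p}$. At any $x\in\mathcal X$, $\tilde O(1)$ calls determine a radius $R$ and a continuous function $\Phi'$ such that*

$$2r\le R\le r^{1/p},\qquad \frac1{rR}=O(N_{\rm lo}),\qquad |\Phi-\Phi'|\le\frac{rR}{20}\ \text{ on }\mathcal X\cap B(x,R).$$

### 4.3. Analysis of TwinProx

**Theorem 1.** *Algorithm 1 returns a certified $\epsilon$-KKT point of eq. (1) whose $x$-component is $\epsilon$-stationary. Its total number of oracle calls is*

*(a) $\tilde O(\epsilon^{-(3p+3)/(3p+1)})$ in the fixed setting;*

*(b) $\tilde O(N_{\rm hi})$ in the uniform setting;*

*(c) $\tilde O(N_{\rm lo})$ in the uniform setting when $\xi\le\eta_0^2\eta_1^{2/p}\epsilon^{1/p}$.*

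### 4.4. Matching Lower Bounds

**Theorem 2.** *Consider the instances satisfying Assumptions 1–3 with $L=2$ and $\kappa=1/2$, where $\mathcal X$ is a known product of Euclidean balls. Fix $a\in(0,1/p)$ and $\eta>0$, and let $\epsilon$ be sufficiently small. Suppose that a randomized algorithm succeeds with probability at least $1/2$ on every instance.*

*(a) If $\xi\ge\epsilon^a$, it needs $\Omega(N_{\rm hi})$ calls to find a certified $\epsilon$-KKT point or an $\epsilon$-stationary point. The constant depends only on $p$ and $a$. This also holds for $\alpha>\xi$.*

*(b) If $\xi\le\epsilon^{1/p}$, it needs at least $N_{\rm lo}^{1-\eta}$ calls to find an $\epsilon$-KKT point, certified or not, or an $\epsilon$-stationary point.*

Substituting $\xi=\epsilon^a$ in the two theorems gives the optimal exponents.

**Corollary 1.** *In the uniform setting with $L\ge2$ and $\kappa\le1/2$, let $\xi=\epsilon^a$. Finding a certified $\epsilon$-KKT point, or an $\epsilon$-stationary point, has complexity $\epsilon^{-\theta_p(a)+o(1)}$, where*

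$$\theta_p(a)=\begin{cases}\dfrac{(p+1)(3-a)}{3p+1},&0\le a<1/p,\\[2mm] \min\Big\{\dfrac{p+1+a}{2p},\ \dfrac p{2p-2}\Big\},&1/p<a\le1.\end{cases}$$

*For $a>1/p$, this is also the complexity for the original KKT criterion of [1].*

The threshold has a simple explanation. Taylor models have gradient error $\sqrt\epsilon$ at distance $\epsilon^{1/(2p)}$. A narrower response set fits inside one such model. A polynomially wider one has room for polynomially many hidden variables, and our tree reuses that room recursively.

## 5. Conclusion and Future Work

We determined the optimal complexity exponent of relaxed PBO for $\xi=\epsilon^a$ with $a\in[0,1]\setminus\{1/p\}$. Several questions remain.

- Our bounds count oracle calls. The long steps select a consistent model and minimize it globally, and we do not claim that this is computationally efficient.
- Theorem 2(a) does not cover uncertified KKT points.
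- The lower bounds use operator-norm smoothness and allow $\mathcal X$ to grow with $1/\epsilon$. The constants in [1] involve Frobenius norms and the diameter of $\mathcal X$, so they describe a smaller class.
- We have not resolved the critical window $\xi=\epsilon^{1/p+o(1)}$.

## References

[1] Z. Guan, D. Sow, S. Lin, Y. Liang. AdaProx: A novel method for bilevel optimization under pessimistic framework. CPAL, 2025.

[2] Q. Cao, S. Zeng, J. Zhang. A single-loop gradient algorithm for pessimistic bilevel optimization via smooth approximation. arXiv:2509.26240.

[3] Q. Cao, B. Zeng, S. Zeng, J. Zhang. Single-loop gradient algorithms for pessimistic bilevel optimization problems. arXiv:2609.11183.

[4] H. Chen, J. Li, A. M.-C. So. Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization. arXiv:2506.04587.

[5] Z. Yang, R. Jiang, M.-C. Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051.

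[6] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.

[7] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

[8] Y. Guo, Z. Xu. An order-optimal second-order algorithm for nonconvex–concave minimax optimization. arXiv:2612.42152.

[9] D. Boob, Q. Deng, G. Lan. Level constrained first order methods for function constrained optimization. arXiv:2205.08011.

[10] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

[11] D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.

[12] M. Solodov, B. Svaiter. A hybrid projection-proximal point algorithm. J. Convex Anal., 1999.

[13] Y. Xu. First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.

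[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[15] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program., 2019.

[16] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

# Appendix

The letter $C$ denotes constants that may change between occurrences and do not depend on $\eta_0$ or $\eta_1$. Note that $r\le\eta_1D$.

## A. Proof of Proposition 1

### A.1. Supporting Lemma

In both settings, $g_\alpha(x,\cdot)$ is $C^{-1}$-strongly convex and $\alpha\le CD^2$. Hence $y^*$ is Lipschitz and $\nabla g^*_\alpha(x)=\nabla_xg(x,y^*(x))$. Moreover,

$$c(x,y^*(x))\le-D^2,\qquad \{y:c(x,y)\le0\}\subseteq B(y^*(x),C_0D). \tag{2}$$

In the fixed setting, the inclusion follows from Assumption 2. In the uniform setting, a feasible $y$ satisfies $\frac\kappa2\|y-y^*\|^2\le\xi+\alpha L^2/2$.

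By Slater's condition and boundedness, $\Phi$ is continuous and $\Phi(x)=\max_yF(x,y,w)$ for some multiplier $w\ge0$. Evaluating at $y^*(x)$ and using concavity gives

$$w\le\frac{\Phi(x)-f(x,y^*(x))}{D^2}\le\frac{C_0\|\nabla_yf(x,y^*(x))\|}{D}. \tag{3}$$

**Lemma 1.** *Let $x+u\in\mathcal X$, $\|u\|\le D$ and $\|v\|=O(D)$. Then*

$$\tilde c(u,0)\le-D^2,\qquad \|\nabla_u\tilde c\|\le CD^2,\qquad \|\nabla_v\tilde c\|,\ \|\nabla^2_{uu}\tilde c\|,\ \|\nabla^2_{uv}\tilde c\|\le CD .$$

*Also $c(x+u,\bar y(u)+v)=\tilde c(u,v)+\beta(u)$, where $\beta\ge0$ and*

$$\sqrt{\beta(u)},\ \ \|\nabla\beta(u)\|,\ \ \|\bar y(u)-y^*(x+u)\|\ \le\ C(\tau+\|u\|^2).$$

*Proof.* Let $G(u,v)=g_\alpha(x+u,\bar y(u)+v)$. Then $\|\nabla_vG(0,0)\|\le C\tau$, and $\nabla^2_{uv}G(0,0)=0$ by the choice of $P$. Since the Hessian is Lipschitz, $\|\nabla^2_{uv}G\|\le CD$ and $\|\nabla_vG(u,0)\|\le C(\tau+\|u\|^2)$. The first group of bounds follows from

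$$\tilde c=G(u,v)-G(u,0)-\tfrac\alpha2\|\bar y(u)+v\|^2-\xi .$$

The second follows from $\beta(u)=G(u,0)-\min_vG(u,v)$ and strong convexity. ∎

For $u\in U$ and small $\eta_1$, we have $\beta(u)\le D^2/2$ and $\|\bar y(u)-y^*(x+u)\|\le D$. If $\tilde c(u,v)\le0$, the midpoint of $\bar y(u)+v$ and $y^*(x+u)$ is therefore feasible. By eq. (2), $\|v\|\le(2C_0+1)D$.

Set $V=B(0,(2C_0+2)D)$. Choose $W=C/D$ so that $WD^2\ge|\tilde f(u,v)-\tilde f(u,0)|+D^2$ on $U\times V$. For $w\le W$, the $uu$ and $uv$ Hessian blocks of $\tilde f-w\tilde c$ are bounded by $C$, and its $vv$ block is bounded by $C(1+w)$. Take $\rho\ge16$ large enough that $\rho I\preceq\nabla^2_{uu}K_w\preceq3\rho I$.

At a $\delta$-solution with $\delta\le D^2$, a step in $v$ of length $\sqrt{\delta/(1+w)}$ stays in $V$ and gains at most $\delta$. Consequently,

$$\|\nabla_vK_w(u,v)\|\le C\sqrt{(1+w)\delta}. \tag{4}$$

### A.2. Proof of Proposition 1

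The constants in this proof do not depend on $\rho$. Fix $u'\in U$. The convex function $\varphi(s)=\tilde c(u',sv)+\beta(u')$ satisfies

$$\varphi(0)\le-D^2/2,\qquad |\varphi(1)-\tilde c(u,v)|\le CD^2r .$$

If $w=0$ and $\varphi(1)\le0$, put $s=1$. Otherwise $|\varphi(1)|\le CD^2r\le D^2/4$, and convexity gives a zero $s$ of $\varphi$ with $|s-1|\le Cr$. In both cases $\bar y(u')+sv$ is feasible at $x+u'$, and

$$\Psi(u')\ge K_w(u',sv)-w\beta(u').$$

We have $w\beta(u')\le Cr^2$, $\|sv-v\|\le CDr$ and $(1+w)D^2\le C$. By eq. (4), $\|\nabla_vK_w(u',v)\|\le Cr\sqrt{1+w}$. Expanding in $v$ gives $\Psi(u')\ge K_w(u',v)-Cr^2$.

Strong convexity at the midpoint of $u$ and $u'$ gives

$$K_w(u',v)\ge K_w(u,v)-2r^2+\tfrac\rho4\|u'-u\|^2 .$$

Every feasible response at $x+u$ has $\tilde c\le0$. Hence $\Psi(u)\le\max_VK_w(u,\cdot)\le K_w(u,v)+r^2$. Combining the three estimates yields

$$\Psi(u')\ge\Psi(u)+\tfrac\rho4\|u'-u\|^2-C_1r^2 .$$

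Choose $\rho\ge64C_1$. ∎

## B. Proof of Proposition 2

### B.1. Supporting Lemma

**Lemma 2.** *Let $K$ be 1-strongly convex in $u\in U$ and concave in $v\in V$. Suppose that $K$ and its derivatives up to order $p$ are $C$-Lipschitz. For $\delta\ge r^5/2$, a pair with duality gap at most $\delta$ can be found with $\tilde O(\mathsf T(\delta))$ calls.*

*Proof.* Let $u(v)=\arg\min_UK(\cdot,v)$, which is $C$-Lipschitz, and let $d(v)=K(u(v),v)$. Every pair has gap at most $C$. It therefore suffices to start from $(\bar u_0,v_0)$ with gap at most $\delta'\ge\delta$, and to reach gap $\delta'/2$ with $\tilde O(\mathsf T(\delta'))$ calls.

*Iteration.* For $\theta\in(0,1/2]$, put

$$\varsigma=D\theta^{3/2},\quad T=\lceil2/\theta\rceil,\quad A_t=\varsigma^{1-p}\theta^{-2}(1-\theta)^{-t},\quad \lambda_t=\theta^2A_{t+1}.$$

Then $4\le A_T/A_0\le32$, and $1\le\lambda_t\le32\varsigma^{1-p}$ for $t<T$. Let $a_0=v_0$. At step $t$, set $\tilde v_t=(1-\theta)v_t+\theta a_t$ and

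$$\mathcal G_t(u,v)=\big(\nabla_uK,\ -\nabla_vK+(v-\tilde v_t)/\lambda_t\big).$$

Find $(u_{t+1},v_{t+1})$ at which $\mathcal G_t+\mathcal N_{U\times V}$ contains a vector of norm at most $\varsigma^p$. Write its second component as $s+\Delta_t/\lambda_t$, where $\Delta_t=v_{t+1}-\tilde v_t$. Update

$$a_{t+1}=\Pi_V(a_t-\theta A_{t+1}s),\qquad \bar u_{t+1}=(1-\theta)\bar u_t+\theta u_{t+1}.$$

*Progress.* Concavity in $v$ and strong convexity in $u$ give, for all $v\in V$,

$$K(u_{t+1},v)\le d(v_{t+1})+\varsigma^{2p}+\langle s,v_{t+1}-v\rangle .$$

Let $G_t=K(\bar u_t,v)-d(v_t)$. Apply this inequality at $v$ and at $v_t$, and use $d(v_t)\le K(u_{t+1},v_t)$. We obtain

$$G_{t+1}\le(1-\theta)G_t+\varsigma^{2p}+\langle s,\Delta_t\rangle+\theta\langle s,a_t-v\rangle .$$

Since the projection is nonexpansive, $E_t=A_tG_t+\frac12\|a_t-v\|^2$ satisfies

$$E_{t+1}-E_t\le A_{t+1}\varsigma^{2p}+\frac{\|\lambda_ts+\Delta_t\|^2-\|\Delta_t\|^2}{2\theta^2}\le CD^2\theta-\frac{\|\Delta_t\|^2}{2\theta^2}.$$

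Summing over $t$ and maximizing over $v$ gives

$$A_T\,\mathrm{gap}(\bar u_T,v_T)+\frac1{2\theta^2}\sum_t\|\Delta_t\|^2\le A_0\delta'+C_2D^2 .$$

Take the largest $\theta\le1/2$ with $C_2D^2\le A_0\delta'$. The new gap is then at most $\delta'/2$. Since $D^2/A_0=D^{p+1}\theta^{(3p+1)/2}$, we have $T=O(\mathsf T(\delta'))$. Also,

$$\sum_t\|\Delta_t\|^2\le C\theta^2D^2. \tag{5}$$

For $\theta<1/2$ this follows from $A_0\delta'=C_2D^2$, and for $\theta=1/2$ from the diameter of $V$.

*Cost of a step.* The operator $\mathcal G_t$ is $\lambda_t^{-1}$-strongly monotone. Let $\omega^*$ be the zero of $\mathcal G_t+\mathcal N_{U\times V}$. Logarithmically many projected gradient steps give $\tilde u$ within $\varsigma$ of $u(\tilde v_t)$. Start from $\omega=(\tilde u,\tilde v_t)$.

Let $\mathcal T$ be the Taylor polynomial of $\mathcal G_t$ of degree $p-1$ at $\omega$. Its error at $\omega+k$ is at most $\ell\|k\|^p$ for a constant $\ell$. Choose $\omega'=\omega+k\in U\times V$ with

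$$0\in\mathcal T(\omega')+2\ell\|k\|^{p-1}k+\mathcal N_{U\times V}(\omega').$$

Such a point exists because the operator is continuous and the domain is compact and convex. The vector $e=\mathcal G_t(\omega')-\mathcal T(\omega')-2\ell\|k\|^{p-1}k$ belongs to $(\mathcal G_t+\mathcal N_{U\times V})(\omega')$, and

$$\|e\|\le3\ell\|k\|^p,\qquad \langle e,\omega-\omega'\rangle\ge\ell\|k\|^{p+1}.$$

If $\|e\|\le\varsigma^p$, return $\omega'$. Otherwise, project $\omega$ onto the halfspace $\{\langle e,\cdot-\omega'\rangle\le0\}$, then onto $U\times V$, and repeat. The halfspace contains $\omega^*$ by monotonicity. Hence $\|\omega-\omega^*\|^2$ decreases by at least $\|k\|^2/9\ge\varsigma^2/C$ in each repetition.

The returned point is within $\lambda_t\varsigma^p\le32\varsigma$ of $\omega^*$, and $\|u_{t+1}-u(v_{t+1})\|\le\varsigma^p$. So the starting point was within $C(\varsigma+\|\Delta_t\|)$ of $\omega^*$. The loop therefore makes $O(1+\|\Delta_t\|^2/\varsigma^2)$ calls. By eq. (5), these counts sum to $O(T)$. ∎

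### B.2. Proof of Proposition 2

For a given $w$, we can reach gap $\delta/2$ with $\tilde O(\mathsf T(\delta))$ calls. Lemma 2 covers the fixed setting, and the uniform setting with $w\le1$. In the remaining case, substitute $v=v'/\sqrt w$. The saddle operator becomes Lipschitz and strongly monotone with constant moduli, so projected gradient descent-ascent converges linearly.

Solve first at $w=0$, and stop if $\tilde c\le0$. At $w=W$, the computed pair has $\tilde c\le0$, because comparison with $v=0$ gives

$$W\big(\tilde c(u,v)+D^2\big)\le\tilde f(u,v)-\tilde f(u,0)+\delta\le WD^2 .$$

Bisect on $w$, keeping one computed pair with $\tilde c>0$ and one with $\tilde c\le0$. Once their multipliers differ by at most $\delta/C$, both pairs have gap at most $\delta$ for a common $w$. The gap is convex in $(u,v)$, so the same bound holds on the segment joining them. Bisection on this segment finds a point with $-\tau\le\tilde c\le0$. Both searches have logarithmic length. ∎

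## C. Proof of Proposition 3

Compute $\bar y$, and let $m_0=\|\nabla_yf(x,\bar y)\|\le C$. For a sufficiently large constant $C_3$, distinguish three cases.

- **(A)** If $m_0\le C_3D$, take $R=\eta_0r^{1/p}$.
- **(B)** If $m_0>C_3D$ and $D\le\eta_0r^{1/(p-1)}$, take $R=\eta_0r^{1/(p-1)}$.
- **(C)** Otherwise, take $R=\eta_0(rD)^{1/p}$.

The stated bounds on $R$ follow from these formulas and $r\le\eta_1D$. In (A) and (B), $R^p\le D\le R$. In (C), $D^2\le R\le D$ and $D^{p+1}\le R^p\le R^2$.

In case (C), also compute an $R^2$-solution with $U=\{0\}$, and query $(x,\hat y)$ with $\hat y=\bar y+v$. This costs $\tilde O(1)$ calls by Proposition 2.

Choose any instance $(f',g')$ that satisfies Assumptions 1–3 and agrees with all these oracle replies. One exists, since the true instance qualifies. Let $\Phi'$ be its relaxed objective. The routines above are deterministic, so their guarantees apply to both instances. By symmetry, it suffices to bound $\Phi(x_1)-\Phi'(x_1)$ from above for $x_1=x+u\in\mathcal X$ with $\|u\|\le R$.

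Let $y_1$ attain $\Phi(x_1)$. For the second instance, let $w'$ be a multiplier at $x_1$, and let $y'$ minimize $g'_\alpha(x_1,\cdot)$. Put $\Xi=(g'-g)(x_1,\cdot)$. Since $c(x_1,y_1)\le0$ and $g_\alpha^*(x_1)\le g_\alpha(x_1,y')$, we have $c'(x_1,y_1)\le\Xi(y_1)-\Xi(y')$. Hence

$$\Phi(x_1)-\Phi'(x_1)\le|f-f'|(x_1,y_1)+w'|\Xi(y_1)-\Xi(y')|, \tag{6}$$

where $w'\le C(m_0+R)/D$ by eq. (3).

*Cases (A) and (B).* The points $y_1$, $y'$ and $y^*(x_1)$ are within $CR$ of $\bar y$. In this ball, Taylor's theorem gives $|f-f'|\le CR^{p+1}$ and $\|\nabla\Xi\|\le CR^p$. Strong convexity yields $\|y'-y^*(x_1)\|\le CR^p$, so $\|y_1-y'\|\le CD$. Thus eq. (6) is at most $C(m_0+R)R^p\le C\eta_0rR$.

*Case (C).* Let $y_0$ attain $\Phi(x)$, and let $w_0,w_1$ be multipliers for $y_0,y_1$. We have $\|\nabla_yf(x,y_0)\|\ge m_0-CD$ and $\|\nabla_yg(x,y_0)\|\le CD$. Thus $w_0\ge1$ when $C_3$ is large.

Definition 3 gives $f(x,\hat y)\ge\Phi(x)-R^2-W\tau$ and $c(x,\hat y)\le C\tau^2$. Strong concavity of $F(x,\cdot,w_0)$ then gives $\|\hat y-y_0\|\le CR$.

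Write $y_0=\bar y+v_0$ and $y_1=\bar y(u)+v_1$. As functions of $v$, the constraints at $x$ and $x_1$ differ by at most $CD^2R\le CR^2$, by Lemma 1. The gradients of the two objectives differ by at most $CR$. Adding the strong concavity inequalities of the two Lagrangians gives

$$\tfrac\kappa2(w_0+w_1)\|v_1-v_0\|^2\le CR\|v_1-v_0\|+C(w_0+w_1)R^2 .$$

It follows that $\|y_1-\hat y\|\le CR$. Also $\|y'-\bar y\|\le CR$. Taylor's theorem at $(x,\hat y)$ and $(x,\bar y)$ now bounds eq. (6) by $CR^{p+1}/D\le C\eta_0rR$.

Choose $\eta_0$ with $C\eta_0\le1/20$. ∎

## D. Proof of Theorem 1

*Correctness.* The last $r^2$-solution has $\|u\|<r/4$. Apply Proposition 1 to it and to the final $r^5$-solution, and add the two inequalities. Their $u$-components differ by at most $r/4$. Likewise, a minimizer $\hat u$ of $\Psi$ on $U$ has $\|\hat u\|\le r/2$. So $-2\rho\hat u$ is a subgradient at $x+\hat u$ as in Definition 2. Its norm is at most $\rho r$, and $x+\hat u$ is within $2r$ of the output.

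The final projected step decreases $K_w$ by at most $r^5$. Therefore $\|u^+-u\|\le Cr^{5/2}$, $\|u^+\|<r$, and

$$\mathrm{dist}\big(-\nabla_uK_w(u^+,v),\mathcal N_{\mathcal X}(x+u^+)\big)\le Cr^{5/2}.$$

At the output, eq. (4) and Lemma 1 show that $\|\nabla_yF\|$, $c$ and $|wc|$ are at most $Cr^2$. If $w>0$, then also $|c|\le Cr^2$, which controls $\partial_wF=-c$. Finally,

$$\nabla_xF=\nabla_uK_w-2\rho u^+-w\nabla\beta-P^\top\nabla_yF=\nabla_uK_w+O(r).$$

For small $\eta_1$, both definitions are satisfied.

*Parts (a) and (b).* By Proposition 1 with $u'=0$, each short step decreases $\Phi$ by at least $r^2$. Long steps also decrease $\Phi$, and $|\Phi|\le L$. Lines 3 and 4 thus cost $\tilde O(r^{-2}\mathsf T(r^2)+\mathsf T(r^5))=\tilde O(N_{\rm hi})$. When line 2 is active, part (c) applies, and $N_{\rm lo}\le1/\epsilon$.

*Part (c).* Each long step decreases $\Phi$ by at least $rR/20$, so line 2 costs $\tilde O(N_{\rm lo})$. When it stops, $\Phi\ge\Phi(x)-rR/4$ on $\mathcal X\cap B(x,R)$.

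After $\lfloor R/(4r)\rfloor+1$ short steps, the iterate would still lie in this ball and would have gained more than $rR/4$. So at most $R/(4r)$ short steps occur. Lines 3 and 4 therefore cost

$$\tilde O\big(r^{-1+\frac1p-\frac4{3p+1}}+r^{-\frac{10}{3p+1}}\big)\le\tilde O\big(r^{-1-\frac1p}\big)\le\tilde O(N_{\rm lo}).\qquad∎$$

## E. Proof of Theorem 2

Constants in this section depend only on $p$ and on a depth $J\ge1$. The branching parameter $b$ tends to infinity as $\epsilon\to0$.

### E.1. Supporting Lemmas

Fix smooth nondecreasing functions $\sigma,\Upsilon,\phi$, each constant on both sides of a bounded interval, such that:

- $\sigma=0$ on $(-\infty,2]$ and $\sigma=1$ on $[3,\infty)$;
- $\Upsilon=0$ on $(-\infty,1]$ and $\Upsilon'=1$ on $[2,3]$;
- $\phi\le0$, and $\phi'=5$ on $[-2,2]$.

Let $C_\sigma=\|\phi\|_\infty\max\{\|\sigma'\|_\infty,\|\sigma''\|_\infty\}$, $\mu=C_\sigma+3$ and $Z=16\mu$. Fix another function $\chi$ of the same kind with $\chi'\le Z$, $|\chi''|\le1$, and $\chi'=Z$ on $[-17,17]$. Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=4Z$ on $[2,\infty)$.

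Consider a forest with $N_0$ ordered roots at level 0, regarded as siblings. Every node of level $\ell<J$ has $2b$ ordered children, of which the last $b$ are *late*. Write $\hat j,j^-,j^+$ for the parent, previous sibling and next sibling of $j$. Node $j$ has a variable $t_j$, a signal $s_j=\sigma(t_j)$, and a gate

$$\gamma_j=\gamma_{\hat j}\,s_{j^-}(1-s_j).$$

For missing relatives, use $\gamma_{\hat j}=1$, $s_{j^-}=1$ and $s_{j^+}=0$. With weights $e_\ell=e_0b^{-\ell}$ and constants $\Lambda_\ell$ chosen in Lemma 3, define

$$H_\ell=-e_\ell\sum_{j\text{ of level }\ell}\gamma_{\hat j}\big[\Lambda_\ell\Upsilon(t_j)+s_{j^+}\phi(t_j)+\mathbf 1_{j\text{ late}}\,s_j\phi(t_{\hat j})\big].$$

For each leaf $j$, add one more term to $H_J$, in one of two versions.

- The *plain* version adds $-e_J\gamma_j\phi(t_j)$. Here we set $n=1$.
- The *chained* version has extra variables $q_{j,0},\dots,q_{j,n}$, and adds $e_J\gamma_j[\chi(q_{j,0})-\sigma(q_{j,n})\phi(t_j)]$.

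Put $H=\sum_\ell H_\ell$. In the chained version, also put

$$\mathcal C=\frac{e_J}n\sum_j\sum_{i=1}^n\psi\big(n(q_{j,i-1}-q_{j,i})\big).$$

Each term of $H$ is its weight times a fixed function of at most $C$ variables, bounded together with its derivatives. The terms containing a level-$\ell$ variable $t_j$ have total weight at most $Ce_\ell$. Indeed, apart from $O(1)$ terms of level $\ell$, they belong to descendants of $j$ or $j^+$, and $(2b)^ke_{\ell+k}=2^ke_\ell$. All these terms contain the factor $\gamma_{\hat j}$. Thus, for a constant $\Gamma$,

$$|\partial_jH|\le\Gamma e_\ell,\qquad \partial_jH=0\ \text{ if }\gamma_{\hat j}=0. \tag{7}$$

Call level $\ell$ *balanced* if $|t_j+\partial_jH/e_\ell|\le2$ for all its nodes.

**Lemma 3.** *The constants $\Lambda_\ell$ can be chosen so that the following hold.*

*(i) If levels $0,\dots,\ell$ are balanced, then at most one gate of level $\ell$ is nonzero, and that gate equals 1.*

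*(ii) Suppose that all levels are balanced. In the chained version, suppose also that $q_{j,n}\ge3$ for any leaf with $\gamma_j=1$. Then every root has $t_j>3$.*

*Proof.* For an inner node, let $\pi_j$ be the mean signal of its late children. For a leaf, let $\pi_j=1$ in the plain version and $\pi_j=\sigma(q_{j,n})$ in the chained version. If $\gamma_{\hat j}=1$, then

$$\partial_jH/e_\ell=-\Lambda_\ell\Upsilon'(t_j)-(s_{j^+}+\gamma_j\pi_j)\phi'(t_j)+\sigma'(t_j)E_j,$$

where $|E_j|$ is bounded in terms of $J$ and $\Lambda_{\ell+1},\dots,\Lambda_J$ only. Choose $\Lambda_J,\dots,\Lambda_0$ in that order, with $\Lambda_\ell>5+\|\sigma'\|_\infty\sup|E_j|$.

Balance then excludes $t_j\in[2,3]$, so $s_j\in\{0,1\}$ and $\sigma'(t_j)=0$. If $t_j<2$ and $s_{j^+}+\gamma_j\pi_j\ge1$, then $t_j+\partial_jH/e_\ell\le t_j-\phi'(t_j)<-2$, which contradicts balance. Hence

$$s_{j^+}+\gamma_j\pi_j\ge1\ \Longrightarrow\ s_j=1. \tag{8}$$

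In particular, among siblings whose parent gate is 1, the signals equal to 1 form a prefix. Either all their signals are 1, or exactly one of their gates is 1. Induction on the level proves (i).

For (ii), suppose that some gate is 1, and take a deepest such node $j$. Then $\pi_j=1$, by the preceding alternative for an inner node and by hypothesis for a leaf. Now eq. (8) gives $s_j=1$, contradicting $\gamma_j=1$. So all root signals are 1. ∎

To hide the variables, replace each scalar $t$, including each $q$, by $\langle\zeta_t,\Sigma(\mathbf t)\rangle$. Here $\mathbf t\in\mathbb R^d$, and the $\zeta_t$ are independent uniform unit vectors. The map $\Sigma$ is a smooth radial nonexpansive map that is the identity on $B(0,\varrho)$, with $\|\Sigma\|\le2\varrho$ and $\|\nabla^k\Sigma\|\le C\varrho^{1-k}$.

We choose $\varrho$ after all parameters except $d$. It is taken so large that the higher derivatives of $\Sigma$ are negligible in the bounds below, and that $\Sigma$ is the identity on the bounded region $\{x\in\mathcal X,\ c\le1\}$.

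**Lemma 4.** *Let $N=N_0b^J$ in the plain version, and $N=N_0b^J(n+1)$ in the chained version. Suppose that $f$ and $g$ depend on the hidden directions only through the $H_\ell$ and $\mathcal C$. For large $d$, any algorithm making fewer than $N$ calls outputs, with probability at least $2/3$, a point at which the last root has $|t|<1$.*

*Proof.* List the variables in depth-first post-order, placing $q_{j,0},\dots,q_{j,n}$ immediately before $t_j$. Call a leaf essential if neither it nor any ancestor is late. Mark the $t$-variables of essential leaves in the plain version, and their $q$-variables in the chained version. The rank of a variable is the number of marked variables up to and including it. The first variable has rank 1, and the last root has rank $N$.

Call a variable idle if its absolute value is below $1/(2n)$. Let $k\ge1$, and suppose that all variables of rank at least $k$ are idle. We claim that the partial derivatives of every $H_\ell$ and of $\mathcal C$ vanish in all variables of rank above $k$. An idle variable acts only through $\phi$, $\chi$ or $\psi$, so three observations suffice.

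- The factor $\phi(t_j)$ is multiplied by $s_{j^+}$, by the signal of a late child, or by the signal of the preceding variable. The next sibling has rank at least that of $t_j$, and a late child has the same rank as $t_j$.
- The gate of a leaf, which multiplies $\chi(q_{j,0})$, contains the signal of the variable preceding that leaf's variables, if there is one.
- A term of $\mathcal C$ joins consecutive variables and vanishes when both are idle.

Now simulate the algorithm, answering its $k$-th query with all directions of rank above $k$ set to zero. Treat its output as query $N$. The $k$-th simulated query is independent of the directions of rank at least $k$. By Chebyshev's inequality, each corresponding variable fails to be idle with probability at most $16n^2\varrho^2/d$. For large $d$, a union bound excludes all failures with probability at least $2/3$. On this event, the claim shows that every simulated answer is correct. ∎

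It remains to construct instances on which every valid output has $t>2$ at the last root. Averaging over the hidden directions then gives a fixed instance on which the algorithm fails with probability at least $2/3$. Write $\mathbf t^{(\ell)}$ for the concatenation of the level-$\ell$ vectors.

### E.2. Proof of Theorem 2(a)

*Construction.* Fix an integer $k$ with $1-1/k>ap$, and set

$$J=k(p-1),\quad R=b^{-k},\quad e_0=N_0^{-1}=R^{p+1},\quad S=\frac{\sqrt{2\xi}}{72(J+1)},\quad n=\Big\lfloor(S^{p+1}/e_J)^{\frac2{3p+1}}\Big\rfloor .$$

Then $e_J=R^{2p}$. Let $\epsilon'=C_4^2\epsilon$, where $C_4\ge1$ is specified below, and let $b$ be the largest integer with $e_J\ge2\epsilon'$. For small $\epsilon$, we have $bR\le S$. In the chained version, $N=(n+1)/e_J=\Omega(N_{\rm hi})$.

Put $m_0=m_n=1$, and $m_i=1/n$ for $0<i<n$. Using auxiliary vectors $\mathbf a^{(\ell)}$, define the coordinates by

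$$x^{(0)}=R\,\mathbf t^{(0)},\qquad x^{(\ell)}=\sqrt{e_\ell}\,\mathbf a^{(\ell)},\quad y^{(\ell)}=R\,\mathbf t^{(\ell)}\ \ (1\le\ell\le J),\qquad y^{(J+1)}_{j,i}=S\sqrt{m_i}\,\mathbf q_{j,i}.$$

The set $\mathcal X$ is given by $\|\mathbf t^{(0)}\|\le(\Gamma+2)\sqrt{N_0}$ and $\|\mathbf a^{(\ell)}\|\le b$. Write $\|\mathbf q\|_m=\|y^{(J+1)}\|/S$. Let $\varpi$ be smooth and convex, with $\varpi=0$ on $[0,17]$ and $\varpi'=1$ on $[18,\infty)$. Take $g=\frac12\|y\|^2$ and $f=f_0-\Omega$, where

$$f_0=H-\mathcal C+\sum_{\ell=0}^J\frac{e_\ell}2\|\mathbf t^{(\ell)}\|^2-\sum_{\ell=1}^J\frac{Me_\ell}2\|\mathbf t^{(\ell)}-\mathbf a^{(\ell)}\|^2-\frac{\mu e_J}2\|\mathbf q\|_m^2,$$

$$\Omega=(4M+2Z+4)S^{p+1}\sum_{\ell=1}^{J+1}\varpi\big(\|y^{(\ell)}\|/S\big).$$

For every $\alpha$, the constraint is $c=\frac12\|y\|^2-\xi$.

*Concavity.* Let $e_{\ell(j)}$ be the weight of node $j$. By Young's inequality, the second variation of $H$ is at most

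$$C\sum_je_{\ell(j)}\dot t_j^2+(\mu-1)e_J\sum_j(\dot q_{j,0}^2+\dot q_{j,n}^2).$$

The function $\mathcal C$ is convex in the scalar variables, and $\Sigma$ is nonexpansive. For a large constant $M\ge2$ and large $\varrho$, both $f_0$ and $f$ are therefore strongly concave in $y$.

*Smoothness.* For $2\le i\le p+1$, the $i$-th variation of $H$ is at most $C$ times the weighted sum of the $i$-th powers of the scalar increments. Since $e_\ell R^{-i}\le1$ and $e_JS^{-i}\le1$, we get $\|\nabla^iH\|\le C$. Similarly,

$$\|\nabla^i\mathcal C\|\le Ce_Jn^{-1}(n^{3/2}/S)^i\le C .$$

The quadratic terms and $\Omega$ obey the same bound.

*Boundedness.* For $x\in\mathcal X$, we have $|f(x,0)|\le C$ and $\|\nabla_xf(x,0)\|\le C$, because $N_0e_0=1$, $e_0\le R^2$ and $e_1b^2\le1$. At $y=0$, the $y$-gradient of $H$ comes only from $\chi$ at the first leaf below each root with nonzero gate. If there are $N'$ such roots, then

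$$\|\nabla_yf_0(x,0)\|\le2MR^p+Z\sqrt{N'}\,e_J/S\le C. \tag{9}$$

Hence $(f/C_4,g)$ belongs to the required class for a constant $C_4$ independent of $b$.

*Valid outputs.* Any valid output for $(f/C_4,g)$ lies within $\sqrt\epsilon$ of an $x$ for which some $y$ and $w\ge0$ satisfy

$$c\le\epsilon',\quad |wc|\le\epsilon',\quad \|\nabla_yf-wy\|\le\epsilon',\quad \mathrm{dist}(-\nabla_xf,\mathcal N_{\mathcal X}(x))^2\le\epsilon' .$$

For Definition 1, this follows by rescaling. For Definition 2, it follows from Danskin's theorem, since the maximizer is unique. We analyze such a point in four steps.

*Step 1: the roots.* We have $\|(1+\nu)\mathbf t^{(0)}+\nabla_{\mathbf t^{(0)}}H/e_0\|\le1$, where $\nu\ge0$ comes from the normal cone. By eq. (7), the ball constraint is inactive, so $\nu=0$. Level 0 is balanced, and $N'\le1$.

*Step 2: the response constraint.* Concavity and eq. (9) give $\langle\nabla_yf_0,y\rangle\le(2M+Z)S^p\|y\|$. If $\|y\|\ge36(J+1)S$, then

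$$\langle\nabla\Omega,y\rangle\ge\Omega\ge(2M+Z+2)S^p\|y\| .$$

This would force $\|\nabla_yf-wy\|\ge2S^p>\epsilon'$. Hence $c\le-3\xi/4$, and so $w\le4\epsilon'/(3\xi)$. It follows that $\|\nabla_yf\|\le2\epsilon'/S\le e_J/S$.

*Step 3: the other levels.* Suppose that levels $0,\dots,\ell-1$ are balanced, and drop the superscript $\ell$. By Lemma 3(i) and eq. (7), $\mathbf h=\nabla_{\mathbf t}H/e_\ell$ has norm at most $\Gamma\sqrt{2b}$. Stationarity reads

$$\|M(\mathbf t-\mathbf a)+\nu\mathbf a\|\le1,\qquad \|\mathbf t+\mathbf h-M(\mathbf t-\mathbf a)-\nu'\mathbf t\|\le1,$$

where $\nu\ge0$ comes from $\mathcal X$ and $\nu'\ge0$ comes from $\Omega$.

The second inequality gives $\|\mathbf t\|\le3b$. Since $bR\le S$, we get $\nu'=0$, and then $(M-1)(\mathbf t-\mathbf a)=\mathbf a+O(\sqrt b)$. The first inequality now gives $\|\mathbf a\|=O(\sqrt b)<b$, so $\nu=0$. Adding the two residuals yields $\|\mathbf t+\mathbf h\|\le2$. By induction, all levels are balanced.

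*Step 4: the active chain.* Suppose that a leaf has gate 1. It is unique, so we drop its index. Pair the gradient in $\mathbf q$ with $\mathbf q$. The contributions of $-\mathcal C$ and $-\Omega$ are nonpositive, so $\mu\|\mathbf q\|_m\le Z+C_\sigma+1$. Thus $\|\mathbf q\|_m\le17$, the term $\Omega$ is inactive, and $\chi'(q_0)=Z$.

With $T_i=\psi'(n(q_{i-1}-q_i))$, stationarity along the hidden directions reads

$$Z-T_1-\mu q_0=\delta_0,\qquad T_i-T_{i+1}-\mu m_iq_i=\delta_i\ \ (0<i<n),\qquad T_n-\mu q_n-\sigma'(q_n)\phi(t)=\delta_n .$$

Here $\sum\delta_i^2/m_i\le1$ and $\sum m_i\le3$, so $\sum|\delta_i|\le2$. Partial sums give $T_i\le Z+17\sqrt3\mu+2<4Z$. Hence $q_{i-1}-q_i<2/n$.

If $q_n<3$, then all $q_i<5$. Summing all the equations and using $\phi\le0$ would give $Z\le15\mu+2$, which is false. So $q_n\ge3$.

By Lemma 3(ii), the last root has $t>3$. Moving $x$ by $\sqrt\epsilon\le R$ leaves $t>2$, and Lemma 4 completes the proof. ∎

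### E.3. Proof of Theorem 2(b)

*Construction.* Choose $J$ with $6/(J+7)<\eta$. Use the plain version with

$$b=\lfloor N_{\rm lo}^{1/(J+7)}\rfloor,\quad N_0=2b,\quad e_\ell=b^{-\ell-3},\quad S_\ell=\max\{b^{-\ell/p},4D\},\quad R_\ell=(b^{-\ell}S_\ell)^{\frac1{p+1}}.$$

For small $\epsilon$, we have $N=2b^{J+1}\ge N_{\rm lo}^{1-\eta}$ and $b^{-\ell/p}\le R_\ell\le S_\ell\le1$. The sequence $R_\ell$ is decreasing. Substituting $b^{-\ell}\ge b^7/N_{\rm lo}$ for either value of $S_\ell$ gives

$$e_\ell/R_\ell\ge\tfrac12\sqrt{b\epsilon}. \tag{10}$$

All tree variables now belong to the leader. Put $x^{(\ell)}=R_\ell\mathbf t^{(\ell)}$, and define $\mathcal X$ by $\|\mathbf t^{(\ell)}\|\le b$ for all $\ell$.

On $\mathcal X$, at most $Cb^2$ variables are at least 1. Except at the first leaf, a term of node $j$ vanishes locally unless $t_j$, $t_{j^+}$ or the preceding variable is at least 1. So at most $Cb^2$ terms contribute near any point. Since $H_\ell$ involves only levels up to $\ell$,

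$$\|\nabla^iH_\ell\|\le Cb^2e_\ell R_\ell^{-i}\le Cb^{-1}S_\ell^{p-i},\qquad 0\le i\le p+1 .$$

Put $\bar H_\ell=(S_\ell^{2p}/b-H_\ell^2)^{1/2}$. The chain rule gives $\|\nabla^i\bar H_\ell\|\le Cb^{-1/2}S_\ell^{p-i}$. The vector $\mathbf H=(H_\ell,\bar H_\ell)_{\ell=0}^J$ has constant norm.

Let $\vartheta$ be smooth and bounded with bounded derivatives, with $\vartheta(s)=s$ on $[-1,1]$. Let $Q=\sum_\ell\frac{e_\ell}2\|\mathbf t^{(\ell)}\|^2$. For $y=(y_\ell,y'_\ell)_{\ell=0}^J$, define

$$f=\frac{Q(x)+\sum_\ell y_\ell}{J+1},\qquad g=\frac12\|y\|^2-\sum_\ell S_\ell\Big[\vartheta\Big(\frac{y_\ell}{S_\ell}\Big)H_\ell(x)+\vartheta\Big(\frac{y'_\ell}{S_\ell}\Big)\bar H_\ell(x)\Big].$$

*Membership in the class.* The derivatives of the last sum up to order $p+1$ are $O(b^{-1/2})$. Also, $Q$ and its derivatives are $O(1/b)$ on $\mathcal X$. So Assumptions 1 and 3 hold.

On the box $|y_\ell|,|y'_\ell|<S_\ell$, we have $g=\frac12\|y\|^2-\langle y,\mathbf H\rangle$. Hence $y^*=\mathbf H/(1+\alpha)$, and on this box

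$$c=\tfrac12\|y-\mathbf H(x)\|^2-\xi',\qquad \xi'=\xi+\frac{\alpha\|\mathbf H\|^2}{2(1+\alpha)}\le\frac{3\xi}2 .$$

The number $\xi'$ does not depend on $x$. The ball $B(\mathbf H,3D)$ lies inside the box, and $c>\epsilon$ on its boundary. By convexity, it contains the whole set $\{c\le\epsilon\}$. Assumption 2 follows, and

$$\Phi=\frac{Q+H}{J+1}+\text{constant}.$$

*Valid outputs.* Near any point with $c\le\epsilon$, every constraint in eq. (1) depends only on $y-\mathbf H(x)$ and $w$. Its derivative therefore vanishes in all directions $(\dot x,\nabla\mathbf H\,\dot x,0)$. Pair the KKT residual with these directions. Whatever the multipliers are, we obtain

$$\mathrm{dist}\big(-\nabla(Q+H)(x),\mathcal N_{\mathcal X}(x)\big)\le2(J+1)\sqrt\epsilon .$$

The formula for $\Phi$ gives the same inequality under Definition 2. By eq. (10), for large $b$ every level satisfies

$$\|(1+\nu_\ell)\mathbf t^{(\ell)}+\nabla_{\mathbf t^{(\ell)}}H/e_\ell\|\le1,$$

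where $\nu_\ell\ge0$ comes from the normal cone.

Suppose that the preceding levels are balanced. Lemma 3(i) and eq. (7) give $\|\mathbf t^{(\ell)}\|\le\Gamma\sqrt{2b}+1<b$. Thus $\nu_\ell=0$, and level $\ell$ is balanced. By induction and Lemma 3(ii), the last root has $t>3$. Since $R_0=1$, every valid output has $t>2$. Lemma 4 completes the proof. ∎
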